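# Primary Rate-Splitting Is Necessary for a Class of Gaussian Cognitive Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the cognitive interference channel, one transmitter knows the messages of both users. For the Gaussian case, Rini, Kurniawan and Goldsmith obtained capacity in a regime where, at each boundary point, the primary message is either entirely public or entirely private. Neither strategy needs a structured primary codebook. This paper shows that structure becomes necessary just outside that regime. For an explicit open set of channels with real gains, the capacity boundary contains an arc on which every capacity-achieving primary codebook has clouds: exponentially many codewords inside one small ball. On this arc no cognitive encoder can reach capacity with an i.i.d. Gaussian primary codebook. We also show that, over finite-alphabet channels in strong interference, the largest factor by which the rate-splitting scheme can outperform single-layer random primary codebooks is exactly the golden ratio.

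**Index Terms**—cognitive interference channel, rate-splitting, converse, superposition coding, binning, strong interference.

## I. Introduction

A cognitive radio that knows the message of a licensed user can relay that message and can also pre-code against it. The *cognitive interference channel* [2] is the basic model for this situation. Whether the licensed, or *primary*, user must redesign its own codebook to obtain the full benefit is the subject of this paper.

For the Gaussian channel, capacity is known in "weak interference" [3], in "very strong interference" [4] and in the "primary decodes cognitive" regime [6]. In general it is known to within a constant gap [7]. Rini, Kurniawan and Goldsmith [1] enlarged the last two regimes with a scheme that splits the primary message into a public and a private part. They found that one of the two parts can always be left empty: superposition coding covers one portion of the boundary, binning covers the rest, and the two meet at a switching point. They remark that one would have expected a proper split to help.

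The closest evidence that it does concerns discrete channels. Liu, Marić, Goldsmith and Shamai [8] showed that superposition at the primary encoder is optimal for the cognitive Z-channel with a noiseless primary link, and noted that the Gaussian Z-channel does not need it. Coding against a random interfering codebook is studied in [5], and bounds for i.i.d. and superposition interferers are given in [9]. To our knowledge, no earlier converse shows that the scalar Gaussian channel needs a structured primary codebook.

In the following we prove such a converse, for arbitrary codes. Suppose that the gains are real and that binning fails at the switching point. Near that point, any code that beats the all-public scheme by a rate $\delta$ must have $e^{n\delta}$ primary codewords in one ball of squared radius $n\theta P_2e^{-R_2}$, with $\theta<1$. Superposition codebooks have such clouds, while Gaussian codebooks do not. This is the sense in which rate-splitting is necessary.

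Under a further explicit inequality, a proper split does beat the all-public scheme. That inequality is automatic when binning fails only narrowly, so the resulting set of channels borders the regime of [1]. We do not determine the capacity boundary for these channels. We then find the largest gain that the scheme of [1] can have over single-layer random primary codebooks on finite-alphabet channels in strong interference.

**Paper Organization:** Sec. II introduces the model and Sec. III collects known results. Sec. IV analyzes a proper split. Sec. V proves the converse, and Sec. VI determines the largest gain. Sec. VII works out a family of channels with a sharp threshold, and Sec. VIII concludes.

**Notation**

- Logarithms are natural, except in Sec. VI, and $a^+=\max\{a,0\}$.
- $|x|$ is the Euclidean norm.
- For random vectors in $\mathbb C^n$, $\langle A,B\rangle=\frac1n\Re\,\mathbb E[A^*B]$ and $\|A\|^2=\langle A,A\rangle$.

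## II. Channel Model

The Gaussian Cognitive InterFerence Channel (G-CIFC) is

$$Y_1=X_1+aX_2+N_1,\qquad Y_2=bX_1+X_2+N_2,$$

with complex inputs and $N_i\sim\mathcal{CN}(0,1)$. Throughout, $a$ is real, $b>1$ and $P_1,P_2>0$.

The messages $W_1,W_2$ are independent and uniform on $M_1,M_2$ values. The cognitive codeword $X_1\in\mathbb C^n$ is a function of $(W_1,W_2)$, and the primary codeword $X_2$ is a function of $W_2$. Every codeword satisfies $|X_i|^2\le nP_i$.

A sequence of codes *achieves* $R=(R_1,R_2)$ if $n\to\infty$, $\frac1n\log M_i\to R_i$, and each receiver $i$ decodes $W_i$ with vanishing average error. Since $b>1$, receiver 2 can use $X_2$ to simulate $Y_1$, so it can also decode $W_1$.

A *single-layer random* primary codebook has independent codewords with a common law $\prod_{i=1}^nP_{n,i}$. The cognitive encoder and both decoders may depend on the realized codebook in any way, and the error is averaged over the codebook.

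For a cooperation amplitude $\rho\in[0,\sqrt{P_1}]$, which is $\sqrt{\bar\alpha P_1}$ in [1], define

$$Q(\rho)=P_1-\rho^2,\qquad g_1(\rho)=\rho+a\sqrt{P_2},\qquad g_2(\rho)=b\rho+\sqrt{P_2},$$

$$\sigma_1(\rho)=1+Q+g_1^2,\qquad \sigma_2(\rho)=1+b^2Q+g_2^2,$$

$$\Delta=bg_1-g_2=(ab-1)\sqrt{P_2},\qquad \Lambda(\rho)=(b^2-1)\sigma_1-(1+Q)\Delta^2 .$$

The functions $\sigma_1$ and $\sigma_2$ are affine in $\rho$, with slopes $2a\sqrt{P_2}$ and $2b\sqrt{P_2}$.

## III. Known Results for the G-CIFC

**Theorem 1. "Strong interference" outer bound [5].** Every achievable pair satisfies $R_1\le\log(1+Q(\rho))$ and $R_1+R_2\le\log\sigma_2(\rho)$ for some $\rho$.

**Theorem 2. Partial achievability of the outer bound [4], [6], [1].** The point where both bounds hold with equality is achieved by superposition coding if $\sigma_1(\rho)\ge\sigma_2(\rho)$, and by binning if $\Lambda(\rho)\le0$. Both schemes use a single-layer Gaussian primary codebook.

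The capacity result of [1] requires the binning condition to hold at the point where the superposition condition becomes tight. We study the opposite case:

$$a\ne b,\qquad \sigma_1(\rho_0)=\sigma_2(\rho_0)\ \text{ for some }\rho_0\in(0,\sqrt{P_1}),\qquad \Lambda(\rho_0)>0. \tag{H}$$

From now on $Q,g_1,g_2,\Lambda$ without an argument are evaluated at $\rho_0$, and $\sigma=\sigma_1(\rho_0)$. The *switching point*

$$R^*=\Big(\log(1+Q),\ \log\frac{\sigma}{1+Q}\Big)$$

lies on the capacity boundary by Th. 1 and Th. 2.

We need one identity. Expanding the square gives

$$(g_2-Q\Delta)^2=(1+Q)g_2^2-Qb^2g_1^2+Q(1+Q)\Delta^2.$$

Substituting $g_2^2=g_1^2-(b^2-1)Q$, the right side becomes $g_1^2-Q\Lambda$. Under (H), therefore, $g_1\neq0$, and $k=(g_2-Q\Delta)/g_1$ satisfies

$$g_1^2(1-k^2)=Q\Lambda>0,\qquad (b-k)g_1=(1+Q)\Delta,\qquad kg_1=(1+Q)g_2-bQg_1. \tag{1}$$

The converse uses three analytic facts. Here $d_W$ is the quadratic Wasserstein distance.

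**Theorem 3. Properties of Gaussian noise.**

(a) [12, Lem. 4] Let $\mathbf X$ be a finite-valued real vector and let $\mathbf N$ be independent standard Gaussian noise. Then $K\mapsto I(\mathbf X;K^{1/2}\mathbf X+\mathbf N)$ is concave on positive semidefinite matrices. Its gradient is one half of the error covariance of the conditional-mean estimator of $\mathbf X$.

(b) [13] If $P_G=\mathcal{CN}(0,vI)$, then $d_W^2(P,P_G)\le vD(P\|P_G)$ for every law $P$.

(c) [11, Props. 1, 2] Let $A,A'\in\mathbb C^n$ have second moments $O(n)$, and let $N\sim\mathcal{CN}(0,I)$ be independent of them. If the laws of $A+N$ and $A'+N$ are at distance $d_W=o(\sqrt n)$, then $h(A+N)-h(A'+N)=o(n)$.

## IV. Inner Bound

We state the rate-splitting scheme with its public rate $R_{2c}$ and private rate $R_{2p}$ kept explicit. It is [7, Cor. IV.1] with $U_{2c}=T$, $U_{1c}=U$, $U_{2pb}=X_1$ and $R_{1pb}=R_{2pb}=0$. When $X_1$ is a function of $(T,U,X_2)$, it reduces to scheme (F) of [1].

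**Theorem 4. Achievable scheme (F) [7].** Suppose that $I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2)$ for all inputs (strong interference). Fix a law of $(T,U,X_1,X_2)$, and write $X=(X_1,X_2)$ and $J=I(U;X_2|T)$. The pair $(R_1,R_{2c}+R_{2p})$ is achievable if the three rates are nonnegative and

$$\begin{aligned}
R_1&\le I(U;Y_1|T)-J, &&(2a)\\
R_1+R_{2c}&\le I(T,U;Y_1)-J, &&(2b)\\
R_{2p}&\le I(X;Y_2|T,U)+J, &&(2c)\\
R_1+R_{2p}&\le I(X;Y_2|T), &&(2d)\\
R_1+R_{2c}+R_{2p}&\le I(X;Y_2). &&(2e)
\end{aligned}$$

Let $\mathcal R_F$ be the closure of the set of these pairs. The primary codebook has $e^{nR_{2c}}$ cloud centers drawn from $P_T$, each with $e^{nR_{2p}}$ satellites drawn from $P_{X_2|T}$.

The choice $T=X_2$, $U=X_1$ makes the whole primary message public. For an input covariance $\Sigma$ with $\Sigma_{ii}\le P_i$, put

$$v_0=1+\min_{c\in\mathbb C}\mathbb E|X_1-cX_2|^2,\qquad v_j=\mathbb E|Y_j|^2\quad(j=1,2).$$

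The *all-public region* $\mathcal R_{\rm pub}$ is the union over $\Sigma$ of

$$R_1\le\log v_0,\qquad R_1+R_2\le\log\min\{v_1,v_2\}.$$

It is closed, because $v_0$ is upper semicontinuous in $\Sigma$, and it contains $R^*$.

**Theorem 5. A proper split improves on the all-public scheme.** Assume (H) and

$$a\sqrt{P_2}\,\Lambda<\rho_0\,\sigma\Delta^2. \tag{S}$$

Then there is a curve of achievable pairs outside $\mathcal R_{\rm pub}$ that tends to $R^*$. Its $R_1$-coordinates fill an interval with endpoint $R_1^*$.

*Proof.* Put $\mu=a^+\sqrt{P_2}/\rho_0$. We first show that every pair in $\mathcal R_{\rm pub}$ satisfies

$$e^{R_1+R_2}+\mu e^{R_1}\le\sigma+\mu(1+Q). \tag{3}$$

For $a\ge0$, let $\rho=|\Sigma_{12}|/\sqrt{\Sigma_{22}}$, with $\rho=0$ if $\Sigma_{22}=0$. The left side is at most $\sigma_1(\rho)+\mu(1+Q(\rho))$, which is maximized at $\rho_0$. For $a<0$, the convex combination $(bv_1-av_2)/(b-a)$ does not depend on $\Sigma_{12}$ and is at most $\sigma$.

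Now fix real numbers $\lambda,s$, take a small private power fraction $\gamma>0$, and let $\rho=\rho_0+s\gamma$. With independent $T,S'\sim\mathcal{CN}(0,1)$ and $V\sim\mathcal{CN}(0,Q(\rho))$, set

$$S=\sqrt{1-\gamma}\,T+\sqrt\gamma\,S',\quad X_2=\sqrt{P_2}\,S,\quad X_1=V+\rho S,\quad U=V+\lambda\sqrt\gamma\,S'.$$

Then $e^J=1+\gamma\lambda^2/Q(\rho)$, and

$$\begin{aligned}
\mathrm{Var}(Y_1|T,U)&=1+\gamma(g_1(\rho)-\lambda)^2e^{-J},\\
\mathrm{Var}(Y_2|T,U)&=1+\gamma(g_2(\rho)-b\lambda)^2e^{-J}.
\end{aligned}$$

Take equality in (2a) and (2c), and take the largest $R_{2c}$ allowed by (2b) and (2e). As $\gamma\to0$ we have $R_{2c}\to R_2^*>0$. Also (2d) tends to the strict inequality $\log(1+Q)<\log(1+b^2Q)$. So the pair is achievable for small $\gamma$. Expanding in $\gamma$,

$$\begin{aligned}
e^{R_1}&=1+Q-\gamma(2\rho_0s+\ell)+O(\gamma^2),\\
e^{R_1+R_2}&=\sigma+\gamma\min\{2a\sqrt{P_2}\,s+\omega,\ 2b\sqrt{P_2}\,s\}+O(\gamma^2),
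\end{aligned}\tag{4}$$

where

$$\ell=\frac{((1+Q)\lambda-Qg_1)^2}{Q},\qquad \omega=\sigma\big[(g_2-b\lambda)^2-(g_1-\lambda)^2\big].$$

Write $(1+Q)\lambda=g_1(Q+1/u)$ with $u\ne0$. By (1),

$$\frac\omega\ell=\frac{\sigma Q}{(1+Q)^2}\big[(ku-b)^2-(u-1)^2\big],\qquad 
\sup_u\frac\omega\ell=\frac{\sigma Q(b-k)^2}{(1+Q)^2(1-k^2)}=\frac{\sigma\Delta^2}{\Lambda}.$$

The supremum is positive, since $|k|<1<b$. By (S) we can therefore fix $\lambda$ with $\omega>\mu\ell$.

By (4), inequality (3) fails for all small $\gamma>0$ provided that

$$2(a-a^+)\sqrt{P_2}\,s+\omega>\mu\ell,\qquad 2(b-a^+)\sqrt{P_2}\,s>\mu\ell .$$

If $a\ge0$, the first condition holds for every $s$, and the second can be met because $a\neq b$. If $a<0$, both hold for small $s>0$. The conditions are open, so we may also require $2\rho_0s+\ell\neq0$, which gives the interval of values of $R_1$. ∎

The split uses partial pre-cancellation, an idea from [6], [7]. The analysis in [1] keeps Costa's coefficient, for which $\ell=0$ and $\omega<0$ under (H), so the gain does not appear there.

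## V. New Converse Results

We begin by showing that, near $R^*$, the cognitive receiver must estimate the primary codeword better than any linear estimator. The linear estimator has normalized error $(1+Q)/\sigma=e^{-R_2^*}$. Step 2 below borrows the transportation argument that Polyanskiy and Wu [11] used for the corner points of the Gaussian interference channel. An estimation-theoretic approach to those corner points appears in [10].

**Lemma 6. Estimation of the primary codeword.** Assume (H). Put $c_0=(1-k^2)/(b^2+1-2bk)$, and let $\theta_0\in(0,1)$ solve $c_0^2g_1^2\theta_0^2=Q\sigma(1-\theta_0)$. Every sequence of codes achieving $R^*$ satisfies

$$\limsup\ \big\|X_2-\mathbb E[X_2|W_1,Y_1]\big\|^2\le\theta_0P_2e^{-R_2^*}.$$

*Proof.* Put $S=X_2/\sqrt{P_2}$ and $V=X_1-\rho_0S$, so that

$$Y_1=V+g_1S+N_1,\qquad Y_2=bV+g_2S+N_2 .$$

It suffices to argue along a subsequence on which all the normalized second moments below converge.

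*Step 1: second moments.* Let $\Sigma$ be the limit of the input second-moment matrix, averaged over time and messages. Fano's inequality and the maximum-entropy property of the Gaussian law give $v_0\ge1+Q$ and $v_2\ge\sigma$.

The first inequality forces $|\Sigma_{12}|\le\rho_0\sqrt{\Sigma_{22}}$. The second reads

$$b^2\Sigma_{11}+\Sigma_{22}+2b\,\Re\Sigma_{12}\ge b^2P_1+P_2+2b\rho_0\sqrt{P_2}.$$

Each term on the left is at most the corresponding term on the right, so all three are equal. Hence

$$\|S\|^2\to1,\qquad\|V\|^2\to Q,\qquad\langle V,S\rangle\to0. \tag{5}$$

*Step 2: channels that are as informative as $Y_1$.* For real $r,s$ and $N\sim\mathcal{CN}(0,I)$, define

$$F(r,s)=\tfrac1nI(V,S;\,rV+sS+N\mid W_1).$$

By Fano's inequality and (5),

$$F(1,g_1)\le\tfrac1nh(Y_1)-\log\pi e(1+Q)+o(1)\le R_2^*+o(1). \tag{6}$$

Receiver 2 decodes $W_2$, so $F(b,g_2)\ge R_2^*-o(1)$. Thus

$$F(b,g_2)\ge F(1,g_1)-o(1). \tag{7}$$

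For fixed $t\ge1$, put $g^{(t)}=g_1\sqrt{(Q+t)/(Q+1)}$ and

$$Y^{(t)}=V+g^{(t)}S+N_1+\sqrt{t-1}\,N',$$

where $N'$ is independent standard noise. Let $G\sim\mathcal{CN}(0,(1+Q)I)$ be independent of $S$.

Since $I(X_1;Y_1|S)\ge I(W_1;Y_1)\ge n\log(1+Q)-o(n)$, (5) gives

$$D(P_{V+N_1|S}\,\|\,P_G\,|\,P_S)=o(n).$$

Apply Th. 3(b) for each value of $S$. It yields a coupling with $G$ independent of $S$ and $\|V+N_1-G\|\to0$. The law of $Y^{(t)}$ is therefore within $o(\sqrt n)$ of the law of $\sqrt{(Q+t)/(Q+1)}\,(g_1S+G)$. Th. 3(c), used at $t$ and at $1$, gives

$$h(Y^{(t)})=h(Y_1)+n\log\frac{Q+t}{Q+1}+o(n).$$

Moreover $I(W_1;Y^{(t)})\le I(V;Y^{(t)}|S)\le n\log(1+Q/t)+o(n)$. Together with the first inequality in (6), this shows that

$$F\Big(\frac1{\sqrt t},\frac{g^{(t)}}{\sqrt t}\Big)\ge\tfrac1nh(Y^{(t)})-\log\pi e(Q+t)-o(1)\ge F(1,g_1)-o(1). \tag{8}$$

*Step 3: consequences for the estimation error.* Let $\tilde V,\tilde S$ be the errors of the conditional-mean estimates of $V,S$ from $(W_1,Y_1)$. Apply Th. 3(a) to the real and imaginary parts of $(V,S)$, for each value of $W_1$. A concave function lies below its tangent, so

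$$F(r,s)-F(1,g_1)\le\|r\tilde V+s\tilde S\|^2-\|\tilde V+g_1\tilde S\|^2. \tag{9}$$

Put

$$\xi=\tilde V+\frac{Qg_1}{1+Q}\tilde S,\qquad\zeta=\frac{g_1}{1+Q}\tilde S,$$

and let $x,y,z$ be the limits of $\|\xi\|^2$, $-\langle\xi,\zeta\rangle$ and $\|\zeta\|^2$. By (1), $\tilde V+g_1\tilde S=\xi+\zeta$ and $b\tilde V+g_2\tilde S=b\xi+k\zeta$.

By (8) and (9), the limit of $\|(\tilde V+g^{(t)}\tilde S)/\sqrt t\|^2$ is minimized over $t\ge1$ at $t=1$. The derivative of the vector inside the norm at $t=1$ is $-\xi/2$. Hence $\lim\langle\xi,\xi+\zeta\rangle\le0$, that is, $x\le y$.

By (7) and (9),

$$(b^2-1)x+2(1-bk)y\ge(1-k^2)z.$$

Combining the two inequalities gives

$$y\ge c_0z. \tag{10}$$

*Step 4: comparison with linear estimation.* The corresponding errors of the linear estimator are

$$\xi_L=V+\frac{Qg_1}{1+Q}S-\frac{Q}{1+Q}Y_1=\frac{V-QN_1}{1+Q},\qquad
\zeta_L=\frac{g_1}{1+Q}\Big(S-\frac{g_1}\sigma Y_1\Big).$$

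By (5),

$$\|\xi_L\|^2\to\frac Q{1+Q},\qquad \|\zeta_L\|^2\to z_L=\frac{g_1^2}{(1+Q)\sigma},\qquad \langle\xi_L,\zeta_L\rangle\to0 .$$

The differences $\xi_L-\xi$ and $\zeta_L-\zeta$ are functions of $(W_1,Y_1)$, so they are orthogonal to $\xi$ and $\zeta$. Their inner product therefore tends to $y$, and their squared norms tend to $Q/(1+Q)-x$ and $z_L-z$. The Cauchy–Schwarz inequality and (10) give

$$c_0^2z^2\le y^2\le\frac Q{1+Q}(z_L-z).$$

This means $z/z_L\le\theta_0$. Finally, $z/z_L=e^{R_2^*}\lim\|\tilde S\|^2$. ∎

The next lemma says that outside $\mathcal R_{\rm pub}$ the cognitive receiver cannot even list-decode the primary message. It is a standard change-of-measure argument in the style of [14].

**Lemma 7. List decoding forces the all-public region.** Let a sequence of codes achieve $R$, and let $0<\delta<R_2$. Suppose that a list $\mathcal L(W_1,Y_1)$ of at most $e^{n\delta}$ messages contains $W_2$ with probability not tending to zero. Then $(R_1,R_2-\delta)\in\mathcal R_{\rm pub}$.

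*Proof.* Let $\hat\Sigma$ be the normalized Gram matrix of the transmitted pair of codewords. By compactness there is a $\Sigma$ with $\Sigma_{ii}\le P_i$ such that, for every neighborhood $\mathcal O$ of $\Sigma$, the probability of $\{W_2\in\mathcal L,\ \hat\Sigma\in\mathcal O\}$ does not tend to zero. Let $v_0,v_1,v_2$ and the minimizer $c$ be those of $\Sigma$.

Suppose that $W$ is uniform on $M$ values, that $Y$ has conditional density $q_W$, and that a list of size at most $K$ is computed from $Y$. Summing over the list shows that, for every density $r$ and every $\Gamma>0$,

$$\Pr[W\in\text{list},\ q_W(Y)\le\Gamma r(Y)]\le\Gamma K/M .$$

We use this bound three times:

- for $W_1$ and $Y_1$ given $W_2$, with $K=1$ and $r=\mathcal{CN}((a+c)X_2,v_0I)$;
- for $(W_1,W_2)$ and $Y_1$, with the list $\{\hat W_1\}\times\mathcal L(\hat W_1,Y_1)$ and $r=\mathcal{CN}(0,v_1I)$;
- for $(W_1,W_2)$ and $Y_2$, with $K=1$ and $r=\mathcal{CN}(0,v_2I)$.

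Fix $\epsilon>0$. With probability not tending to zero, $\hat\Sigma\in\mathcal O$ and the three values of $\frac1n\log(q_W/r)$ exceed, respectively,

$$R_1-\epsilon,\qquad R_1+R_2-\delta-\epsilon,\qquad R_1+R_2-\epsilon.$$

If $\mathcal O$ is small, the law of large numbers bounds the same three values by $\log v_j+\epsilon$, for $j=0,1,2$, except on a part of $\{\hat\Sigma\in\mathcal O\}$ of vanishing probability. Letting $\epsilon\to0$ proves the claim. ∎

With these two lemmas we can prove the main result.

**Theorem 8. Necessity of clouds in the primary codebook.** Assume (H). There are constants $\theta<1$ and $\eta>0$, and an open neighborhood $\mathcal N$ of $R^*$, with the following property.

Let a sequence of codes achieve $R\in\mathcal N$, and let $0<\delta<R_2$ satisfy $(R_1,R_2-\delta)\notin\mathcal R_{\rm pub}$. Then, for all large $n$, every set of at least $(1-\eta)M_2$ primary messages contains more than $e^{n\delta}$ messages whose codewords lie in one ball of squared radius

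$$n\,\theta P_2e^{-R_2}. \tag{11}$$

If (S) also holds, the capacity boundary contains an arc that ends at $R^*$ and lies in $\mathcal N\setminus\mathcal R_{\rm pub}$. At each point of this arc the conclusion holds, with some $\delta>0$, for every capacity-achieving sequence of codes.

*Proof.* Fix $\theta_0<\theta_1<\theta<1$ and put $\eta=(1-\theta_1/\theta)/2$. Write $\hat X_2=\mathbb E[X_2|W_1,Y_1]$.

There is a neighborhood $\mathcal N$ of $R^*$ such that every sequence achieving some $R\in\mathcal N$ eventually has

$$\|X_2-\hat X_2\|^2\le\theta_1P_2e^{-R_2}.$$

Otherwise we could take rate pairs tending to $R^*$ and choose one sufficiently long violating code for each. The resulting sequence would contradict Lem. 6.

By Markov's inequality, $X_2$ lies in the ball of squared radius (11) around $\hat X_2$ with probability at least $2\eta$. Suppose that, for infinitely many $n$, some set $\mathcal G$ of at least $(1-\eta)M_2$ messages has at most $e^{n\delta}$ members in every such ball. List the members of $\mathcal G$ in the ball around $\hat X_2$. This list contains $W_2$ with probability at least $\eta$, which contradicts Lem. 7.

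For the last claim, take the curve of Th. 5 and raise $R_2$ until the capacity boundary is reached. The points remain outside $\mathcal R_{\rm pub}$. They still tend to $R^*$, by Th. 1. Since $\mathcal R_{\rm pub}$ is closed, each of them admits some $\delta>0$. ∎

The theorem makes no assumption on how the code is built. It also shows that the rate of the clouds is at least the gain over the all-public scheme. The radius (11) is small enough to exclude Gaussian codebooks.

**Corollary 9. Capacity with a Gaussian primary codebook.** Draw the primary codewords independently from $\mathcal{CN}(0,P_2'I)$, replacing by zero any that violate the power constraint. Let $\mathcal C_G$ be the closure of the set of pairs achievable in this way for some $P_2'<P_2$.

Under (H), $\mathcal C_G$ coincides with $\mathcal R_{\rm pub}$ in a neighborhood of $R^*$. Under (H) and (S), $\mathcal C_G$ is strictly smaller than the capacity region.

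*Proof.* The all-public scheme uses such a codebook, so only the converse is needed. By Step 1 of Lem. 6, we may shrink $\mathcal N$ so that achieving a point of $\mathcal N$ requires $P_2'\ge\sqrt\theta P_2$.

Fix a small $\epsilon>0$, and let $\mathcal G$ consist of the messages whose codewords satisfy $|x_2|^2\ge n(1-\epsilon)P_2'$. With high probability $\mathcal G$ contains all but a vanishing fraction of the messages.

On the corresponding set of vectors, the Gaussian density is at most $(\pi P_2')^{-n}e^{-n(1-\epsilon)}$. A ball of radius $r$ has volume at most $(\pi er^2/n)^n$. Take $r$ to exceed the radius in (11) by $1$. The expected number of members of $\mathcal G$ in a fixed ball is then at most

$$\exp\{n[\log(\theta P_2/P_2')+\epsilon+o(1)]\}\le e^{-n\epsilon}.$$

By independence, the ball contains $n$ or more of them with probability at most $e^{-\epsilon n^2}$.

A $1$-net of the relevant centers has $e^{O(n\log n)}$ points. So, with high probability, every ball of squared radius (11) contains fewer than $n$ members of $\mathcal G$. Th. 8 now excludes every point of $\mathcal N\setminus\mathcal R_{\rm pub}$, and Th. 5 gives the strict inclusion. ∎

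## VI. The Largest Gain from Primary Rate-Splitting

We now ask how large the advantage of scheme (F) can be on a finite-alphabet channel. Let $\mathcal C_1$ be the set of pairs achievable with single-layer random primary codebooks, over all choices of the laws $P_{n,i}$. This set is closed, and it is preserved when either rate is decreased. Let $\varphi=(1+\sqrt5)/2$. Rates in this section are in bits.

**Theorem 10. The largest gain is the golden ratio.**

(a) For every finite-alphabet channel in strong interference, $\varphi^{-1}\mathcal R_F\subseteq\mathcal C_1$.

(b) For every $\epsilon>0$ there is such a channel whose capacity region is $\mathcal R_F$, and a pair $R\in\mathcal R_F$, with $(\varphi^{-1}+\epsilon)R\notin\mathcal C_1$.

*Proof of (a).* Let $(R_1,R_{2c},R_{2p})$ satisfy (2), and write $R_{2c}=fR_2$.

First drop the private part. We have

$$I(U;Y_1|T)-J\le I(U;Y_1|T,X_2)\le I(X_1;Y_1|X_2).$$

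Together with (2b), (2e) and strong interference, this shows that the choice $T=X_2$, $U=X_1$ achieves $(R_1,R_{2c})$. Its primary codebook is single-layer, so $fR\in\mathcal C_1$.

Next drop the public part. With probability $t$ use the given auxiliaries. Otherwise keep the law of $X$ and make $T$ and $U$ constant. Include the indicator of this choice in $T$. Then (2) holds with public rate zero for the pair

$$\big(tR_1,\ tR_{2p}+(1-t)R_2\big).$$

There is now only one cloud center. After fixing it, the primary codebook is single-layer. For $t=1/(1+f)$ the pair equals $tR$.

Finally, $\max\{f,1/(1+f)\}\ge\varphi^{-1}$ for all $f\in[0,1]$.

*Proof of (b).* For a large integer $m$, put $L=m^4$, $p=m^{-2}$ and $L'=\lfloor m^2/\varphi\rfloor$. The inputs are

$$X_1\in\{0,1\},\qquad X_2=(A,B)\in\{0,1\}^L\times\{0,1\}^{L'}.$$

Let $\tilde A$ equal $A$ with probability $p$, and an erasure otherwise. Let $Z$ be a vector of $2^L$ bits indexed by the values of $A$. Its entry $Z_A$ equals $X_1$, and its other entries are independent fair bits. The outputs are

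$$Y_1=(\tilde A,Z),\qquad Y_2=(X_1,\tilde A,B).$$

The channel is in strong interference because $Y_2$ contains $X_1$. Every achievable pair has $R_1\le1$ and $R_1+R_2\le1+m^2+L'$. With independent uniform inputs, the choice $T=A$, $U=X_1$ achieves

$$R=(1,\ m^2+L'),$$

and constant auxiliaries achieve $(0,1+m^2+L')$. Since $\mathcal R_F$ is convex, it is the capacity region.

Suppose that $tR\in\mathcal C_1$ with $t=\varphi^{-1}+\epsilon\le1$. Below, $o_m(1)$ vanishes as $m\to\infty$, the blocklength $n$ is large given $m$, and probabilities include the random code $\mathsf C$.

*The primary must often send rare symbols.* Call a value of $A$ *rare* at time $i$ if its probability under $P_{n,i}$ is at most $2^{-m^3}$. Let $x_i$ be the probability that $A_i$ is rare, and let $x$ be the average of the $x_i$. Then $H(A_i)\le1+m^3+x_iL$. Fano's inequality at receiver 2 gives

$$t(m^2+L')\le1+L'+p(1+m^3+xL)+o(1).$$

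Dividing by $m^2$ and using $1+\varphi^{-1}=\varphi$, we obtain

$$t+x\ge1+(1+\varphi)\epsilon-o_m(1). \tag{12}$$

*The cognitive receiver must often guess them.* Put $\Omega_i=(\mathsf C,W_1,\tilde A^n,Z^{i-1})$, where $Z^{i-1}$ denotes the earlier output vectors. Since $W_1$ is independent of $(\mathsf C,\tilde A^n)$,

$$nt-o(n)\le I(W_1;Z^n|\tilde A^n,\mathsf C)\le\sum_i\mathbb E\,D(P_{Z_i|\Omega_i}\,\|\,\mathrm{Unif}).$$

Let $\pi_i$ be the posterior law of $A_i$ given $\Omega_i$. Relative to the uniform law, $P_{Z_i|\Omega_i}$ has density $1+\sum_\alpha s_\alpha(-1)^{z_\alpha}$ with $|s_\alpha|\le\pi_i(\alpha)$. Its divergence is therefore at most $\log_2(1+\sum_\alpha\pi_i(\alpha)^2)$.

Let $\mathcal L_i=\{\alpha:\pi_i(\alpha)\ge1/L\}$, which has at most $L$ elements, and let $w=\pi_i(\mathcal L_i)$. The divergence is at most

$$\log_2(1+w^2+1/L)\le w+2/L,$$

because $2^w-1-w^2$ is concave on $[0,1]$ and vanishes at both ends. Hence

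$$\frac1n\sum_i\Pr[A_i\in\mathcal L_i]\ge t-o_m(1). \tag{13}$$

Say that a codeword *matches* the lists if, at $\epsilon n$ or more times, its symbol $A_i$ is rare and belongs to $\mathcal L_i$. For large $m$, (12) and (13) show that the expected fraction of such times for the transmitted codeword is at least $2\epsilon$. So it matches with probability at least $\epsilon$.

*Few codewords match.* We use the classical union bound for list decoding of random codes [15]. For fixed lists and large $m$, a random codeword matches with probability at most

$$2^n(L2^{-m^3})^{\epsilon n}\le2^{-n}/M_2,$$

since $\log_2M_2\le2m^2n$. There are at most $2^{2L^2n}$ sequences of lists. So, except with probability $2^{-n}$, no sequence of lists is matched by more than $2L^2$ codewords.

Guessing uniformly among the matching codewords now recovers $W_2$ from $(\mathsf C,W_1,Y_1^n)$ with probability bounded away from zero as $n\to\infty$. The channel $X\to Y_1$ has capacity at most $m^2+1$. Its strong converse gives $t(m^2+L')\le m^2+1$. But $t(m^2+L')\ge(1+\epsilon\varphi)m^2-1$, which is a contradiction for large $m$. ∎

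## VII. Numerical Results

We illustrate Th. 8 with $a=5$, $b=2$ and $P_2=1/9$, letting $P_1$ vary. All values below follow from the closed forms above.

The superposition condition holds for $\rho\ge\rho_0=\frac32P_1-\frac43$, and $\rho_0\in(0,\sqrt{P_1})$ exactly when $8/9<P_1<16/9$. Moreover

$$\Delta=3,\qquad \sigma=\tfrac{14}3+4\rho_0,\qquad \Lambda(\rho)=9\rho^2+10\rho+\tfrac73-6P_1,$$

so that $\Lambda(\rho_0)=3(3\rho_0-1)(\rho_0+1)$. Condition (S) reads $15\rho_0^2+10\rho_0-5<36\rho_0^2+42\rho_0$, which holds for every $\rho_0>0$. Since $\Lambda(\rho)$ is increasing, we obtain three ranges.

| Range of $P_1$ | Conclusion |
|---|---|
| $P_1\le 8/9$ | Superposition coding achieves capacity [4]. |
| $8/9<P_1\le10/9$ | Switching between the two strategies achieves capacity [1], with Gaussian primary codebooks. |
| $10/9<P_1<16/9$ | Clouds are necessary on an arc, and Gaussian primary codebooks do not achieve the capacity region. |

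Thus the threshold $P_1=10/9$ given by the method of [1] is exactly the point at which Gaussian primary codebooks stop being sufficient.

For $P_1=4/3$ we have $\rho_0=2/3$ and $R^*=(\log\frac{17}9,\log\frac{66}{17})$. The choice $\lambda=64/39$ gives $\ell=200/169$ and $\omega=2640/169$, and we take $s=-\omega/2$ in (4). The next table shows the primary rate lost per unit of additional cognitive rate, just to the right of $R^*$.

| Codes | $-dR_2/dR_1$ |
|---|---|
| Gaussian primary codebook, best cognitive encoder and decoders (exact, Cor. 9) | $217/132\approx1.644$ |
| Proper split (achievable, Th. 5) | $151/117\approx1.291$ |
| Any code (lower bound, Th. 1) | $83/66\approx1.258$ |

The split removes about 91% of the first-order gap between Gaussian primary codebooks and the outer bound.

## VIII. Conclusion

For Gaussian channels with real gains that satisfy (H) and (S), every code that achieves capacity on an arc next to the switching point has clouds in its primary codebook. These channels border the regime of [1], so the sufficiency of an unsplit Gaussian primary codebook ends there. On finite-alphabet channels in strong interference, the worst-case advantage of scheme (F) over single-layer random primary codebooks is exactly the golden ratio.

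The capacity boundary on the arc remains unknown. It is also open whether the radius of the clouds must shrink to zero as the rates approach the switching point, as it does in the scheme of Th. 5.
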